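# A Quadratic Trade-off between Proportionality and Safe Free-Riding for Committee Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free-rider in an approval-based committee election omits candidates she likes in order to gain others. Sinay and Gonen measured a rule's robustness by the number of ballots she must know before such a drop is both profitable and safe, meaning that it can never cost her an approved candidate. With $n$ voters and $k$ seats, they showed that multiplying the proportionality quota by $d\ll k$ raises this number from about $n/k$ to at least about $dn/k$. Their rules are Thiele rules, which ignore ballot length, although a free-rider always shortens her ballot. We ask how much a scoring rule can gain by using the length.

The gain is quadratic. For large electorates, at least $3k$ candidates, and $d\to\infty$ with $d=o(\sqrt k)$, the best $\frac1d$-proportional scoring rule requires $(1+o(1))\,d^2n/k$ known ballots. The bound is attained by a rule that reads short ballots as all-or-nothing packages. In the same range, no $\frac1d$-proportional Thiele rule exceeds $(1+o(1))\,dn/k$, and no scoring rule satisfying Justified Representation at the relaxed quota exceeds $(2+o(1))\,dn/k$. When $d/\sqrt k\to\infty$, the package rule withstands knowledge of almost half the electorate.

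## 1 Introduction

Proportional committee rules give less influence to voters who are already represented. A voter may therefore *free-ride*: she hides her approval of a candidate who will win anyway, and so keeps her influence over the other seats. Peters [9] proved that no proportional and weakly efficient rule prevents this when $k\ge3$ and $k$ divides $n$.

Free-riding is risky, however, because the hidden candidate may lose. Building on the risk-avoiding agents of Bu, Song and Tao [3], Hartman, Segal-Halevi and Tao [6] defined the *RAT-degree* of a mechanism. It is the number of other reports that an agent must know before some manipulation can help her and cannot hurt her. Sinay and Gonen [10] adapted this measure to free-riding. They placed the degree of Proportional Approval Voting (PAV) between $\lfloor n/(k+1)\rfloor$ and $\lceil n/k\rceil$. They then introduced a Thiele rule, $d$-RPAV, which has quota $dn/k$ and degree at least $\lfloor dn/(k+2d-1)\rfloor$. To our knowledge, this is the best published guarantee for that quota. They left open whether it is optimal.

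A Thiele rule asks only how many of a voter's candidates are elected. A drop also changes how many candidates she names, which suggests the following question.

> *How much harder can a scoring rule make safe free-riding by taking the length of a ballot into account?*

The natural setting is the class of *approval-based committee scoring rules*, in which a voter's score depends on both numbers. Lackner and Skowron [8] characterized these rules, as rules for ranking committees, by consistency and standard axioms. Dong and Lederer [4] characterized the Thiele rules and the rules that weight approvals by ballot size. Manipulation has been studied for scoring rules under full information [7], for Thiele rules on party-list profiles [2], and for committee rules under incomplete information [11]. We know of no earlier work on the question above.

### Our Contributions

We use the measure of [10]: voters manipulate only by dropping candidates, and they compare outcomes by inclusion. We also use both of its relaxed proportionality notions. Under *$\frac1d$-proportionality*, $dn/k$ voters who name a single candidate elect that candidate. Under the stronger *$d$-Justified Representation* ($d$-JR), no $dn/k$ voters with a common candidate are all left unrepresented.

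**A quadratic law.** For $1\le d<k/2$, every $\frac1d$-proportional scoring rule has degree at most $(d^2/(k-d)+o(1))\,n$ as $n$ grows (Theorem 1). The *package rule*, which we introduce, matches this asymptotically when $d\to\infty$, $d=o(\sqrt k)$, and there are at least $3k$ candidates (Theorems 4 and 5, Corollary 6). With that many candidates, a scoring rule can withstand knowledge of a constant fraction of the electorate exactly when $d=\Omega(\sqrt k)$. Thiele rules need $d=\Omega(k)$.

**Two classes in which the gain is linear.** For $d=o(\sqrt k)$, $d$-RPAV is asymptotically optimal among $\frac1d$-proportional Thiele rules (Theorem 2). It is also optimal up to a factor $2+o(1)$ among all $d$-JR scoring rules (Theorem 3). The two proportionality notions therefore have different prices.

The table shows the degree as a fraction of a large electorate, up to factors $1+o(1)$. It assumes $d\to\infty$, $d=o(\sqrt k)$, and at least $3k$ candidates.

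| Class of rules | Attained | Upper bound |
|---|---|---|
| $\frac1d$-proportional Thiele rules | $d/k$ [10] | $d/k$ (Theorem 2) |
| $d$-JR scoring rules | $d/k$ [10] | $2d/k$ (Theorem 3) |
| $\frac1d$-proportional scoring rules | $d^2/k$ (Corollary 6) | $d^2/k$ (Theorem 1) |

**Technique.** As in [10], we prove immunity by completing the known ballots so that the manipulator is pivotal and her drop backfires. Packages make this harder in two ways. Several candidates may enter or leave together. Also, the known ballots may make a loss barely possible, leaving no spare voters with which to arrange a near-tie. We handle the first difficulty with a closure argument. For the second, we show that the possible winners are connected by changes of a single approval on long ballots. We also use the averaging over swaps of Aziz et al. [1] and the voter-by-voter replacement argument of Peters [9, Lemma 5.2].

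### Organization

Section 2 gives the definitions. Section 3 presents the upper bounds, and Section 4 analyzes the package rule. The main text has proof sketches, and the appendices have complete proofs.

## 2 Preliminaries

### 2.1 Problem Definition

Fix a set $C$ of $m$ candidates and a committee size $k<m$. A *ballot* is a nonempty proper subset of $C$, and a *profile* lists the ballots of $n$ voters. A *committee* is a $k$-element subset of $C$. A *rule* selects one committee for each profile, with any number of voters.

### 2.2 Scoring Rules

A *scoring rule* is given by a function $s(x,y)$ that is non-decreasing in $x$ and does not depend on $n$. A ballot $B$ gives a committee $W$ the score
$$s_B(W)=s(|B\cap W|,\,|B|).$$
The committee with the largest total wins. Ties are broken by a fixed order on committees, such as the lexicographic one.

A *Thiele rule* has $s(x,y)=w_1+\dots+w_x$ with all $w_j\ge0$. The weights $w_j=d/(j+d-1)$ give $d$-RPAV, which is PAV when $d=1$.

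**Definition 1 (Package rule).** For integers $z\ge1$ and $b\ge0$, the rule $\mathrm{Pack}(z,b)$ has
$$
s(x,y)=\begin{cases}
b+y & \text{if } y\le z \text{ and } x=y,\\
0 & \text{if } y\le z \text{ and } x<y,\\
x & \text{if } y>z.
\end{cases}
$$
A ballot with at most $z$ candidates is a *package*, and any other ballot is *long*. We write $M=b+z$ and $\rho=zM/k$.

A package scores only when all its members are elected, in the spirit of threshold rules [5]. A long ballot is counted as in ordinary Approval Voting.

### 2.3 Notations

A voter $i$ has a true ballot $P$ and considers a *drop* to a ballot $A\subsetneq P$. She knows $f$ other ballots. A *completion* $Q$ specifies the ballots of the $u=n-f-1$ unknown voters. We write $W_P(Q)$ and $W_A(Q)$ for the winners under her two reports, and call $W_P(Q)$ a *truthful winner*. Put
$$\Delta(W)=s_A(W)-s_P(W).$$
Since the tie-breaking order is fixed,
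$$W_A(Q)\ne W_P(Q)\quad\Longrightarrow\quad \Delta(W_A(Q))>\Delta(W_P(Q)).\tag{1}$$

A collection of ballots *guarantees* a set $S$ in an $n$-voter election if the winner contains $S$ whatever the remaining voters report.

### 2.4 Definitions of Strategy-Proofness and Vulnerability

**Definition 2 (Degree [10]).** Given the known ballots, a drop is

- *safe* if $W_A(Q)\cap P\supseteq W_P(Q)\cap P$ for every completion $Q$;
- *profitable* if $W_A(Q)\cap P\supsetneq W_P(Q)\cap P$ for some completion $Q$.

The *degree* $\deg_n(\mathcal R)$ is the least $f$ such that some $f$ known ballots admit a safe and profitable drop. It is $n$ if there is no such $f$.

This is the S-RASProof-DC degree of [10]. We measure *robustness* in large electorates by
$$r_-(\mathcal R)=\liminf_{n\to\infty}\frac{\deg_n(\mathcal R)}n,\qquad r_+(\mathcal R)=\limsup_{n\to\infty}\frac{\deg_n(\mathcal R)}n.$$
Our upper bounds hold for $r_+$ and our lower bounds for $r_-$. Limits in $k$ are taken after the limit in $n$.

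### 2.5 Definitions of Proportionality

Let $d\in[1,k]$ be real. Both properties below are required for every $n$.

**Definition 3.** A rule is *$\frac1d$-proportional* if it elects $c$ whenever at least $\lceil dn/k\rceil$ voters cast the ballot $\{c\}$.

**Definition 4.** A rule satisfies *$d$-JR* if every group of at least $\lceil dn/k\rceil$ voters with a commonly approved candidate includes a voter who approves a winner.

The second property implies the first. Sinay and Gonen [10] prove that $d$-RPAV satisfies $d$-JR and has $r_-\ge d/(k+2d-1)$. We use their results only for comparison.

## 3 Upper Bounds on the Degree of Scoring Rules

Throughout this section, $1\le d<k/2$ and
$$\theta=\frac dk,\qquad D=\frac{dk}{k-d},\qquad z^*=\lfloor D\rfloor .$$
Then $1\le z^*\le k-1$. We begin with a bound for the whole class.

**Theorem 1.** *Every $\frac1d$-proportional scoring rule has $\deg_n\le z^*\lceil\theta n\rceil$ whenever $n\ge z^*\lceil\theta n\rceil+2k$. In particular,*
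$$r_+\le\frac{d\,z^*}{k}\le\frac{d^2}{k-d}.$$

*Proof sketch.* Consider the points earned by the candidate who completes a ballot of size $z^*+1$. If they were at least the value of a singleton ballot, voters casting overlapping ballots of that size could defeat a full quota of singletons. So they are fewer. Now let $z^*$ quotas of known singleton ballots guarantee $z^*$ candidates. A voter who approves these and one more candidate gains weight, at no risk, by naming only the last. See Appendix A. ∎

For $d=1$ and $k\ge3$ we have $z^*=1$. For large $n$, the bound $\lceil n/k\rceil$ that [10] gives for PAV thus holds for every proportional scoring rule.

For Thiele rules the bound is linear in $d$, even if the weights are not decreasing.

**Theorem 2.** *Every $\frac1d$-proportional Thiele rule has $r_+\le d/(k-d)$.*

*Proof sketch.* Let $y$ be the first index with $w_y<w_1$. A ballot of size $y-1$ protects each of its members at least as well as a singleton would. About one quota of such ballots therefore guarantees all the candidates that the free-rider wants to drop. See Appendix A. ∎

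Justified Representation has a similar effect on all scoring rules.

**Theorem 3.** *Every scoring rule satisfying $d$-JR has*
$$r_+\le\theta\left(1+(1-\theta)^{1-z^*}\right).$$
*For $d=o(\sqrt k)$, this bound is $(2+o(1))\,d/k$.*

*Proof sketch.* Suppose a bloc can guarantee a set $B$ by voting for it, and a further quota guarantees a candidate $c$. If no drop is safe and profitable, the bloc can add $c$ to its ballots without losing $B$. By $d$-JR, the bloc always wins some member of $B\cup\{c\}$, and any such member can play the role of $c$. The further quota can then be removed at the cost of a factor $1/(1-\theta)$ in the bloc's share. Repeating this step gives one bloc that guarantees $z^*$ candidates, which permits the drop of Theorem 1. See Appendix A. ∎

## 4 Attaining the Quadratic Bound: The Package Rule

The package rule makes it costly to guarantee many candidates at once. A package gives at most $M$ points in total, however many members it has, while a long ballot gives each member only one point. We first determine a quota for the rule.

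**Theorem 4.** *If $\rho\le1$ and $b+2>k/d$, then $\mathrm{Pack}(z,b)$ is $\frac1d$-proportional.*

*Proof sketch.* If the quota's candidate is missing, exchange it for a random winner. Each voter in the quota gains $b+1$, and each other voter loses at most $1$ on average. See Appendix B. ∎

The next theorem is our main result.

**Theorem 5.** *Suppose $\rho<1$, $k>3z$ and $m\ge2k+z$. Let $u=n-f-1$ and $p=\left\lfloor\frac{(f+1)zM}{k-3z}\right\rfloor+2$. If*
$$(1-\rho)(u-2k)>f+1\tag{2}$$
*and*
$$z\,(u-p-M)>Mf,\tag{3}$$
*then no $f$ known ballots admit a safe and profitable drop under $\mathrm{Pack}(z,b)$. Consequently,*
$$r_-\ge\min\left\{\frac{1-\rho}{2-\rho},\ \left(1+\frac Mz+\frac{zM}{k-3z}\right)^{-1}\right\}.\tag{4}$$

*Proof sketch.* A drop from one long ballot to another is never profitable. A drop from one package to another gives up at least one point for committees containing all of $P$. Condition (2) lets us make this point decisive, unless the voter always receives all of $P$ anyway.

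A drop from a long ballot to a package makes the voter indifferent among committees that all contain the package, or that all fail to contain it. By (3), the known voters cannot protect $z$ candidates. The unknown voters can therefore arrange a close contest that she would have won by voting truthfully, but in which her package has no effect. Ballots that approve almost every candidate need a separate argument. See Appendix B. ∎

Choosing the parameters gives the trade-off.

**Corollary 6.** *Let $m\ge3k$ and $k\to\infty$. The supremum of the robustness of $\frac1d$-proportional scoring rules, measured by either $r_-$ or $r_+$, is*

1. *$(1+o(1))\,d\lfloor d\rfloor/k$ for fixed non-integer $d>1$;*
2. *between $(1-o(1))\,d(d-1)/k$ and $d^2/k$ for fixed integer $d\ge2$;*
3. *$(1+o(1))\,d^2/k$ if $d\to\infty$ and $d=o(\sqrt k)$;*
4. *bounded away from zero if and only if $d=\Omega(\sqrt k)$;*
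5. *at least $\frac12-o(1)$ if $d/\sqrt k\to\infty$.*

Together with Theorem 2, this shows that $d$-RPAV is not optimal among $\frac1d$-proportional rules for any fixed $d>2$, once $k$ is large and $m\ge3k$. The guarantee for $d$-RPAV approaches $n/2$ only as $d/k\to\infty$. Item 5 reaches that level with a quota that may be a vanishing fraction of the electorate.

**Example 1.** Let $m\ge3k$.

- Take $k=100$ and a quota of 10%, so $d=10$. By (4), $\mathrm{Pack}(5,9)$ has robustness above 21%. No Thiele rule with this quota exceeds $1/9$.
- Take $k=1000$ and a quota of 2%, so $d=20$. Then $\mathrm{Pack}(13,49)$ has robustness above 15%. No Thiele rule with this quota reaches 2.1%, and no $d$-JR scoring rule reaches 5%.

## 5 Conclusions and Future Work

With enough candidates and $d=o(\sqrt k)$, using ballot length changes the return on a relaxed quota from linear to quadratic. No scoring rule does asymptotically better, and in this range the quadratic return requires giving up $d$-JR.

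The package rule shows what is possible under this measure, and we do not propose it for practical use. It gives no credit for a partly elected package. It also pays more for larger packages, so our immunity result should not be read as covering voters who *add* candidates.

Several questions remain. The constant for $d$-JR lies between 1 and 2, and Theorem 3 becomes weak once $d$ is much larger than $\sqrt k$. At fixed integer $d\ge2$, where the optimum jumps, we have not determined its exact value. Finally, we do not know whether a scoring rule with a vanishing quota can have robustness above $\frac12$, or whether the quadratic law survives arbitrary misreports.

## A Proofs for Section 3 (Upper Bounds on the Degree of Scoring Rules)

Fix a $\frac1d$-proportional scoring rule. For $1\le y\le k$, let
$$t(y)=s(y,y)-s(y-1,y).$$

**Lemma 1.** *We have $t(1)>0$, and $y\,t(y)\le D\,t(1)$ for all $y\le k$. In particular, $t(z^*+1)<t(1)$.*

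*Proof.* Let $K$ be the first committee in the tie-breaking order, and let $c\notin K$. If $t(1)=0$, then $K$ wins when everyone votes $\{c\}$, contrary to proportionality.

Now let $q=\lceil\theta n\rceil$ voters cast $\{c\}$. Arrange $K$ in a cycle, and distribute the other voters as evenly as possible over its $k$ cyclic intervals of length $y$. Each member of $K$ lies on at least $y\lfloor(n-q)/k\rfloor$ ballots.

The winner contains $c$, so it omits a member of $K$. Its score is at least that of $K$, and hence
$$q\,t(1)\ge y\left\lfloor\frac{n-q}k\right\rfloor t(y).$$
Letting $n\to\infty$ gives $y\,t(y)\le\frac{k\theta}{1-\theta}\,t(1)=D\,t(1)$. The last claim follows from $D<z^*+1\le k$. ∎

The next lemma extends the two-candidate drop used for PAV in [10].

**Lemma 2.** *Let $2\le y\le k$ and $t(y)<t(1)$. Suppose that $f$ ballots, all subsets of a set $S$ of size $y-1$, guarantee $S$ in an election with $n\ge f+2k$ voters. Then $\deg_n\le f$.*

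*Proof.* Outside $S$, choose a set $E$ of $k-y$ candidates and two further candidates $c,c'$. This is possible because $m\ge k+1$. Name $c$ and $c'$ so that tie-breaking prefers $S\cup E\cup\{c\}$ to $S\cup E\cup\{c'\}$. Let the $f$ ballots be known, and take $P=S\cup\{c\}$ and $A=\{c\}$.

Every winner contains $S$. On committees containing $S$, the function $\Delta$ is a constant plus $(t(1)-t(y))\,\mathbf 1[c\in W]$. By (1), a truthful winner containing $c$ remains the winner after the drop. The drop is therefore safe.

To see that it is profitable, let one unknown voter cast $\{c'\}$, and let two cast $\{e\}$ for each $e\in E$. Let the rest cast singletons from $S$. Given $S$, each member of $E$ adds $2t(1)$ to the score, and $c'$ adds $t(1)$. Candidate $c$ adds $t(y)$ under $P$ and $t(1)$ under $A$. Other candidates add nothing. So the drop changes the winner from $S\cup E\cup\{c'\}$ to $S\cup E\cup\{c\}$. ∎

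**Proof of Theorem 1.** Choose a set $S$ of size $z^*$. For each $c\in S$, take $\lceil\theta n\rceil$ known ballots $\{c\}$. These guarantee $S$, so Lemmas 1 and 2 give the bound on $\deg_n$.

If $z^*\theta<1$, the condition on $n$ holds for all large $n$, and thus $r_+\le z^*\theta$. Otherwise this inequality is trivial. ∎

**Proof of Theorem 2.** Here $t(j)=w_j$. Let $y$ be the least index with $w_y<w_1$. By Lemma 1, $2\le y\le z^*+1$. Let $N=\lceil dn/(k-d)\rceil$ voters cast the same ballot $S$ of size $y-1$. We claim that they guarantee $S$.

Suppose the winner $W$ omits $c\in S$. Exchange $c$ for a uniformly random member of $W\setminus S$, a set with at least $k-z^*+1$ members. Each of the $N$ voters gains $w_{|W\cap S|+1}\ge w_1$. Any other voter who approves $j\ge1$ members of $W$ loses in expectation at most
$$\frac{j\,w_j}{k-z^*+1}\le\frac{D\,w_1}{k-z^*+1}.$$
Since $Nk\ge nD$ and $D\ge z^*$, we have $N(k-z^*+1)>(n-N)D$. The expected change in score is therefore positive, a contradiction.

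As $d/(k-d)<1$, Lemma 2 gives $\deg_n\le N$ for all large $n$. ∎

For Theorem 3 we need to pass between electorates of different sizes. The *share* of a ballot in a profile is the fraction of voters who cast exactly that ballot.

**Lemma 3.** *Let $W$ maximize the score in a profile $\Pi$. For all large $n$ there is an $n$-voter profile in which $W$ wins, such that the share of every ballot tends to its share in $\Pi$ as $n\to\infty$.*

*Proof.* Suppose $\Pi$ has $n_0$ voters. Take $\lfloor(n-k)/n_0\rfloor$ copies of $\Pi$. At least $k$ and fewer than $k+n_0$ voters remain. Let them cast singletons from $W$, with each member of $W$ named at least once. Since $t(1)>0$, the committee $W$ is the unique maximizer. ∎

**Proof of Theorem 3.** Put $\varphi_y=\theta(1-\theta)^{1-y}$, and suppose that $r_+>\theta+\varphi_{z^*}$. We prove the following by induction for $1\le y\le z^*$.

> $(H_y)$ In every profile in which a ballot $T$ of size $y$ has share greater than $\varphi_y$, every score-maximizing committee contains $T$.

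Statement $(H_1)$ follows from Lemma 3 and proportionality. In the same way, Lemma 3 and $d$-JR show that every maximizer meets every ballot of share greater than $\theta$.

Assume $(H_y)$ with $y<z^*$, and suppose that $(H_{y+1})$ fails. Then some profile has a ballot $T$ of size $y+1$ and share greater than $\varphi_y/(1-\theta)$, together with a maximizer $W\not\supseteq T$. By the preceding remark, we can choose $c\in W\cap T$.

Replicate this profile and add ballots $\{c\}$, so that the new voters form a fraction slightly greater than $\theta$ of the electorate. The share of $T$ then stays greater than $\varphi_y$. Since $c\in W$, the committee $W$ is still a maximizer. By Lemma 3, for every large $n$ there is an $n$-voter profile with winner $W$ that includes

- $q=\lceil\theta n\rceil$ ballots $\{c\}$, and
- $N=\lfloor\varphi_yn\rfloor+1$ ballots $T$.

For $0\le j\le N$, let $F_j$ consist of $q$ ballots $\{c\}$, $j$ ballots $T$, and $N-j$ ballots $T\setminus\{c\}$. By proportionality and $(H_y)$, the collection $F_0$ guarantees $T$. We have just seen that $F_N$ does not. Choose $j$ such that $F_{j-1}$ guarantees $T$ and $F_j$ does not.

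These two collections differ in one voter. Give her the true ballot $T$, and let her know the other $q+N-1$ ballots. If she drops $c$, she receives all of $T$ under every completion. If she is truthful, she misses part of $T$ under some completion. The drop is thus safe and profitable.

Hence $\deg_n\le q+N-1$ for all large $n$. This gives $r_+\le\theta+\varphi_y\le\theta+\varphi_{z^*}$, contrary to our assumption. The induction is complete.

By $(H_{z^*})$, a bloc of $\lfloor\varphi_{z^*}n\rfloor+1$ voters guarantees a set of size $z^*$ by voting for it. Our assumption implies $\varphi_{z^*}<1$, so Lemmas 1 and 2 give $r_+\le\varphi_{z^*}$, again a contradiction. This proves the bound.

Finally, if $d=o(\sqrt k)$, then $\theta z^*\to0$, and so $(1-\theta)^{1-z^*}\to1$. ∎

## B Proofs for Section 4 (Attaining the Quadratic Bound: The Package Rule)

**Proof of Theorem 4.** Suppose $q=\lceil dn/k\rceil$ voters cast $\{c\}$ and the winner $W$ omits $c$. Replace a uniformly random member of $W$ by $c$.

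Each of the $q$ voters gains $b+1$. A long ballot loses at most $1$. A package loses at most $M$, and does so with probability at most $z/k$, so its expected loss is at most $\rho\le1$. The expected change in score is therefore at least
$$q(b+1)-(n-q)=q(b+2)-n>0,$$
a contradiction. ∎

**Proof of Theorem 5.** Fix the known ballots and a profitable drop from $P$ to $A$. We show that the drop is unsafe. Steps 1–3 develop three tools, and Steps 4 and 5 apply them to the possible ballot sizes.

All scores are integers. We encode tie-breaking by adding a distinct number in $[0,1)$ to the score of each committee, so that the winner uniquely maximizes this *adjusted score*. A single ballot gives a committee between $0$ and $k$ points, since $M<k$. Every committee is itself a long ballot, since $z<k<m$.

**Step 1: Adjacent completions.**

Two completions are *adjacent* if they differ in one voter's approval of one candidate, and that voter's ballot is long in both. Any long ballot can be turned into any other by such changes: bring it to size $k$, exchange members by passing through size $k+1<m$, and then adjust the size.

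**Lemma 4.** *If $Q$ and $Q'$ are adjacent, then $\Delta(W_A(Q))\ge\Delta(W_P(Q'))$.*

*Proof.* Write $V=W_A(Q)$ and $W=W_P(Q')$. Let $\sigma$ be the adjusted score under $Q$ and the truthful report.

Passing from $Q'$ to $Q$ changes the difference between any two scores by at most $1$. If $V\ne W$, it follows that $\sigma(W)-\sigma(V)>-1$. Since $V$ wins after the drop,
$$\Delta(V)-\Delta(W)>\sigma(W)-\sigma(V)>-1.$$
The left side is an integer, so it is nonnegative. ∎

**Step 2: Connecting the truthful winners.**

**Lemma 5.** *Suppose a family $\mathcal X$ of committees contains one truthful winner and omits another. Then there are adjacent completions $Q,Q'$ with $W_P(Q)\in\mathcal X$ and $W_P(Q')\notin\mathcal X$.*

*Proof.* We first show that every truthful winner $W$ wins under some completion with at least $2k$ long ballots.

Take a completion under which $W$ wins. If it has fewer than $2k$ long ballots, it has $u_s>u-2k$ packages. Let $G$ be the total score from this completion, and $H$ the total score from the other $f+1$ voters. Extend scores to all subsets of $C$ by the formula in Definition 1. They are then monotone under inclusion.

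Let $W'\ne W$ be a committee, and put $X=W'\setminus W$ and $j=|X|$. Let $J$ be a uniformly random $j$-element subset of $W$. Deleting $J$ from any superset of $W$ costs a long ballot at most $j$. It costs a package at most $Mzj/k=\rho j$ in expectation. Comparing $W$ with the committee $(W\cup X)\setminus J$ and taking expectations gives
$$H(W)+G(W)\ \ge\ H(W\cup X)-(f+1)j+G(W)-(u-u_s+\rho u_s)j.$$
By monotonicity and (2),
$$H(W')-H(W)\ \le\ j\bigl(u+f+1-(1-\rho)u_s\bigr)\ <\ ju.$$
If all $u$ unknown voters cast the ballot $W$, they give $W$ a lead of $ju$ over $W'$. Hence $W$ wins under that completion, which has $u>2k$ long ballots. This proves the first claim.

Now take such completions for a truthful winner in $\mathcal X$ and for one outside $\mathcal X$. After permuting the unknown voters, the same set $I$ of $2k$ voters casts long ballots in both. Call an assignment of ballots to the unknown voters outside $I$ a *stage*.

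Suppose the lemma fails. Within a stage, all choices of long ballots for $I$ are connected by adjacency. Their truthful winners therefore lie on one side of $\mathcal X$, which we call the side of the stage.

Consider two stages that differ in one ballot. Let $V$ be the truthful winner at the first stage when the voters in $I$ are absent, and let every voter in $I$ cast $V$. This adds at least $2k$ to the lead of $V$ over every other committee. The one changed ballot reduces that lead by at most $2k$. So $V$ wins at both stages, and they have the same side.

Any two stages are joined by changes of one ballot at a time, so all stages have the same side. This contradicts the choice of the two completions. ∎

**Step 3: Steering the outcome.**

Suppose the known ballots consist of $f_s$ packages and $f_\ell$ long ballots. Let $\ell(c)$ be the number of known long ballots containing $c$. By (3) and $M\ge z$, we have $u-p>f$, and we can fix a real number $h$ with
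$$\frac{f_s}{z}<h<\frac{u-p-M-f_\ell}{M}.\tag{5}$$

Let $K$ be a committee, and fix a subset $K_0\subseteq K$ of size $z+1$. Let $T\subseteq T'\subseteq C\setminus K$ with $|T'|\le2z$. A completion has *type $(K,T,T')$* if

- every unknown voter approves all of $K_0\cup T$;
- each $c\in K\setminus K_0$ is approved by exactly $u-p-\ell(c)$ unknown voters;
- no unknown voter approves a candidate outside $K\cup T'$.

Such completions exist because $0\le u-p-\ell(c)\le u$. Their ballots have sizes between $z+1$ and $k+2z<m$, so they are valid and long.

**Lemma 6.** *Let $W$ be the winner under a completion of type $(K,T,T')$ and either report of voter $i$.*

*(a) $T\subseteq W$.*

*(b) For every nonempty $X\subseteq W\setminus(K\cup T')$, more than $h|X|$ known packages are contained in $W$ and meet $X$. In particular, $|W\setminus(K\cup T')|<z$.*

*Proof.* (a) Suppose $c\in T\setminus W$. At most $3z$ members of $W$ lie in $K_0\cup T'$. Each of the other members, of which there are at least $k-3z$, is on at most $u-p$ long ballots of voters other than $i$.

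The election has at most $f+1$ packages. Their losses from deleting a single member of $W$, summed over all members, are at most $(f+1)zM$. So deleting some $x\in W\setminus(K_0\cup T')$ costs the packages at most $p-2$. If voter $i$ casts a long ballot, she loses at most $1$.

Replacing $x$ by $c$ therefore gains at least $u$ and loses at most $(u-p)+(p-2)+1<u$. This is a contradiction.

(b) Let $\nu_X$ be the number of known packages contained in $W$ that meet $X$. Since $|K\setminus W|=|W\setminus K|\ge|X|$, we can replace $X$ by $|X|$ members of $K\setminus W$.

The long ballots of voters other than $i$ gain at least $(u-p-f_\ell)|X|$ in total. Voter $i$ loses at most $M|X|$, and the known packages lose at most $M\nu_X$. As $W$ maximizes the score,
$$M\nu_X\ge(u-p-f_\ell-M)|X|.$$
By (5), $\nu_X>h|X|$. Since $\nu_X\le f_s<hz$, we also get $|X|<z$. ∎

Start from a completion of type $(K,T,T)$, and add approvals of members of $T'\setminus T$ one at a time. This produces a sequence of adjacent completions of type $(K,T,T')$ that ends in type $(K,T',T')$. We call it a *chain from $T$ to $T'$*.

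**Step 4: Drops between ballots of the same kind.**

Suppose $P$ and $A$ are both long. Then $\Delta(W)=-|W\cap(P\setminus A)|$. A profitable completion would satisfy $\Delta(W_A(Q))\le\Delta(W_P(Q))$, contrary to (1). So this case does not occur.

Suppose $P$ and $A$ are both packages. Then $\Delta(W)=|A|-|P|<0$ if $P\subseteq W$, and $\Delta(W)\ge0$ otherwise.

Since the drop is profitable, some truthful winner does not contain $P$. By Lemma 6(a), with $T=T'=P$ and $K$ disjoint from $P$, some truthful winner does contain $P$. Lemma 5 gives adjacent completions with $P\subseteq W_P(Q)$ and $P\not\subseteq W_P(Q')$. By Lemma 4, $\Delta(W_A(Q))\ge0$, so $P\not\subseteq W_A(Q)$. The drop is unsafe.

**Step 5: Drops from a long ballot to a package.**

Let $Z=C\setminus P$. In this case
$$\Delta(W)=(b+|A|)\,\mathbf 1[A\subseteq W]-|W\cap P|.\tag{6}$$

*Case 1: $|Z|\le z$.* Put $Y=A\cup Z$, so $|Y|\le2z$. Since $|W\cap P|=k-|W\cap Z|$, the function $\Delta$ attains its maximum exactly on the committees containing $Y$.

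By profitability and (1), some truthful winner does not contain $Y$. By Lemma 6(a), with $T=T'=Y$ and $K$ disjoint from $Y$, some truthful winner does. Lemma 5 gives adjacent completions with $Y\not\subseteq W_P(Q)$ and $Y\subseteq W_P(Q')$. By Lemma 4, $Y\subseteq W_A(Q)$.

The two winners at $Q$ thus differ, so the drop removes some member of $W_P(Q)$. That member is in $P$, because $Z\subseteq W_A(Q)$. The drop is unsafe.

In the remaining cases, it suffices to find a chain with two properties:

- (i) the number $|W_P(Q)\cap P|$ is not constant along the chain;
- (ii) of all winners along the chain, under both reports, either every one contains $A$ or none does.

Indeed, (i) gives adjacent completions $Q,Q'$ on the chain with $|W_P(Q')\cap P|<|W_P(Q)\cap P|$. By (ii), (6) and Lemma 4,
$$|W_A(Q)\cap P|\le|W_P(Q')\cap P|<|W_P(Q)\cap P|,$$
so the drop is unsafe.

*Case 2: $z<|Z|<k$.* Since $m\ge2k+z$, there is a committee $K\subseteq P\setminus A$. Choose $Z'\subseteq Z$ of size $z$, and take a chain from $A$ to $A\cup Z'$.

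By Lemma 6(a), all winners along it contain $A$, which is (ii). The first truthful winner has fewer than $z$ members of $Z$ by Lemma 6(b). The last has at least $z$ by Lemma 6(a). This gives (i).

*Case 3: $|Z|\ge k$.* Choose a committee $K\subseteq Z$. For $S\subseteq P$, let $\nu(S)$ count the known packages $B$ with $B\cap P\subseteq S$, and put
$$g(S)=\nu(S)-h|S|.$$

Let $T_0$ maximize $g$ over all subsets of $P$. Then $g(T_0)\ge g(\emptyset)\ge0$, so $h|T_0|\le f_s$. By (5), $|T_0|<z$.

Choose $a\in P\setminus T_0$, and let $T_1$ maximize $g$ over the subsets of $P$ that contain $T_0\cup\{a\}$. Since $\nu$ is monotone,
$$g(T_1)\ge g(T_0\cup\{a\})\ge g(T_0)-h\ge-h.$$
Hence $h(|T_1|-1)\le f_s$, and so $|T_1|\le z<|P|$.

We claim that for $j\in\{0,1\}$ and $T'\subseteq T_j$, every winner $W$ under a completion of type $(K,T,T')$ satisfies
$$W\cap P\subseteq T_j.\tag{7}$$
Otherwise, apply Lemma 6(b) to $X=(W\cap P)\setminus T_j$. Every known package that is contained in $W$ and meets $X$ is counted by $\nu(T_j\cup X)$ but not by $\nu(T_j)$. Therefore $g(T_j\cup X)>g(T_j)$, contrary to the choice of $T_j$.

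There are now two possibilities.

- **$A\not\subseteq T_1$.** Take a chain from $T_0$ to $T_0\cup\{a\}$. By (7) with $j=1$, no winner along it contains $A$. By Lemma 6(a) and (7) with $j=0$, the first truthful winner meets $P$ in exactly $T_0$. The last contains $T_0\cup\{a\}$.
- **$A\subseteq T_1$.** Choose $a'\in P\setminus T_1$, and take a chain from $T_1$ to $T_1\cup\{a'\}$. The latter set has at most $z+1\le2z$ members. By Lemma 6(a), every winner along the chain contains $T_1$, and hence $A$. By (7), the first truthful winner meets $P$ in exactly $T_1$. The last contains $T_1\cup\{a'\}$.

Both chains satisfy (i) and (ii). Thus every profitable drop is unsafe.

Finally, fix $\beta>0$ below the minimum in (4). Then
$$(1-\rho)(1-\beta)>\beta\qquad\text{and}\qquad z\left(1-\beta-\frac{\beta zM}{k-3z}\right)>M\beta.$$
For all large $n$, conditions (2) and (3) therefore hold for every $f\le\beta n$. This proves (4). ∎

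**Proof of Corollary 6.** Take $b=\lfloor k/d\rfloor-1$, so that $b\ge0$ and $b+2>k/d$.

First suppose that $k\ge9$ and $\varepsilon=d^2/k\le\frac14$. Let $z=\lfloor d(1-3\varepsilon)\rfloor$, and assume $z\ge1$. Then $6z\le3\sqrt k\le k$ and $M\le k/d+z$, so
$$\rho\le\frac zd+\frac{z^2}k\le1-2\varepsilon.$$
Theorems 4 and 5 apply. The first term in (4) is at least $2\varepsilon/(1+2\varepsilon)\ge\varepsilon\ge dz/k$. In the second term, $M/z\le k/(dz)+1$ and $zM/(k-3z)\le2$. Hence $\mathrm{Pack}(z,b)$ is $\frac1d$-proportional and
$$r_-\ge\frac{dz}{k+4dz}.\tag{8}$$

We compare (8) with the bound $dz^*/k$ of Theorem 1.

- For fixed non-integer $d>1$ and large $k$, we have $z=z^*=\lfloor d\rfloor$.
- For fixed integer $d\ge2$ and large $k$, we have $z=d-1$ and $z^*=d$.
- If $d\to\infty$ and $d=o(\sqrt k)$, both $z$ and $z^*$ are $(1+o(1))\,d$.

This proves items 1–3.

For item 4, Theorem 1 shows that the robustness tends to zero along any sequence with $d/\sqrt k\to0$. Conversely, suppose $d\ge\gamma\sqrt k$ for a constant $0<\gamma\le\frac12$. Apply (8) with $d'=\gamma\sqrt k$ in place of $d$. The resulting rule is also $\frac1d$-proportional. Since $z\ge\lfloor d'/4\rfloor$, its robustness is bounded away from zero.

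For item 5, we have $1\le b+1=o(\sqrt k)$. Choose $z=\lceil k^{1/4}(b+1)^{1/2}\rceil$. Then $b=o(z)$ and $z=o(\sqrt k)$. It follows that $M/z\to1$, $\rho\to0$, and $zM/(k-3z)\to0$. Theorems 4 and 5 apply for large $k$, and both terms in (4) tend to $\frac12$. ∎
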